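# A SHORT PROOF OF STABLE SPARSE RECOVERY WITH MULTIPLE ORTHOGONAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple orthogonal least squares (MOLS) selects $M$ columns per iteration. Li and Zhang stated that if $\theta$ support indices are missing after $k$ iterations and $\delta_{Mk+7\theta}\le 0.094$, then $\lceil 6\theta/M\rceil$ further iterations reduce the residual to a constant multiple of the noise. This statement is false whenever $\lceil 6\theta/M\rceil<\theta$, as we show by an example. We prove it in every other case, in particular for all $M\le6$, with $0.1$ in place of $0.094$ and with the multiple equal to $1$. The same argument gives a corrected statement for all $M$. It shows that one explicit potential falls by a fixed amount in each iteration, and it needs no ordering of the coefficients, no dyadic blocks and no induction on the sparsity.

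**Key words** sparse recovery; multiple orthogonal least squares; restricted isometry property; potential function

**2010 MR Subject Classification** 94A12; 65F22; 41A46

## 1 Introduction

We wish to estimate a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\tag{1.1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ is known and $\mathbf w$ is an arbitrary error. Orthogonal least squares (OLS) [1] repeatedly selects the column that most improves the least squares fit. Its variant MOLS [2], shown in Table 1, ranks the columns by the same criterion and takes the best $M$ together. Guarantees for both methods are usually expressed through the restricted isometry property (RIP).

**Definition 1.1** ([3]) The restricted isometry constant $\delta_s$ of $\mathbf A$ is the least $\delta\ge0$ for which

$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf A\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2$$

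whenever $\mathbf u$ has at most $s$ nonzero entries.

**Table 1** MOLS with parameter $M\le K$, run for a prescribed number of iterations (ties are broken arbitrarily)

| Step | Operation |
|---|---|
| Start | $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$ |
| Select | $S^{\ell+1}$ consists of the $M$ indices $i$ with the smallest $\Vert\mathbf P^\perp_{T^\ell\cup\{i\}}\mathbf y\Vert_2$, and $T^{\ell+1}=T^\ell\cup S^{\ell+1}$ |
| Fit | $\mathbf x^{\ell+1}$ minimizes $\Vert\mathbf y-\mathbf A\mathbf u\Vert_2$ over $\mathrm{supp}(\mathbf u)\subseteq T^{\ell+1}$, and $\mathbf r^{\ell+1}=\mathbf y-\mathbf A\mathbf x^{\ell+1}$ |
| Output | $\hat{\mathbf x}$ is the least squares fit on the positions of the $K$ entries of the last iterate that are largest in magnitude |

The first guarantees for MOLS [2, 4] require an isometry constant of order $\sqrt{M/K}$. For orthogonal matching pursuit (OMP), T. Zhang [5] showed that an absolute constant suffices if $O(K)$ iterations are allowed. Results of this kind followed for generalized OMP (gOMP) [6, 7] and for MOLS [8], with about $\max\{K,8K/M\}$ iterations.

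Let $\theta^k=|\mathrm{supp}(\mathbf x)\setminus T^k|$. The main theorem of Li and Zhang [9, Theorem 2.2] asserts that, for a matrix with unit columns,

$$\delta:=\delta_{Mk+7\theta^k}\le0.094\quad\Longrightarrow\quad\|\mathbf r^{k+\lceil6\theta^k/M\rceil}\|_2\le\xi_k\|\mathbf w\|_2,\tag{1.2}$$

where

$$\xi_k=\frac2{1-\alpha}-1,\qquad \alpha^2=4\mu(1-\mu)\frac{1+\delta}{1-\delta},\qquad\mu=\exp\Big(-\frac32(1-\delta)^2\Big).\tag{1.3}$$

(The statement in [9] prints $S^k$ in the definition of $\theta^k$. Its wording and its proof refer to $T^k$.)

The argument in [9] follows the scheme of [5–7, 10]. One sorts the missing coefficients, cuts them into dyadic blocks and locates a block at which the tail drops. One then chains exponential decay estimates across the blocks and inducts on $\theta^k$. The simplest earlier proof of a result of this type that we know is that of Cohen, Dahmen and DeVore [11]. It treats OMP with one index per iteration, and it also advances in stages determined by drops in the approximation error.

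We replace all such stages by an inequality for a single iteration. We also determine when (1.2) is true, since it cannot be proved for all the parameters allowed in [9]. It holds when $\lceil6\theta^k/M\rceil\ge\theta^k$, even with $\xi_k$ replaced by $1$, and it fails otherwise.

Section 2 proves two elementary estimates and states the results. Section 3 proves the main theorem, and Section 4 concludes. The appendices contain the counterexample and the bounds on the signal error. The main proof uses neither appendix and relies on no cited result.

**Notation:** We write $T=\mathrm{supp}(\mathbf x)$ and $F^\ell=T\setminus T^\ell$, so that $\theta^\ell=|F^\ell|$. The columns $\mathbf A_i$ have unit norm throughout. For an index set $\Lambda$, the matrix $\mathbf A_\Lambda$ consists of the columns in $\Lambda$, and $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of their span. The vector $\mathbf x_\Lambda$ is $\mathbf x$ with the entries outside $\Lambda$ set to zero. Finally, $a_+=\max\{a,0\}$.

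## 2 Sparse Recovery With MOLS

### 2.1 Observations

Fix $\delta\in[0,1)$. We measure the excess of the residual over the noise by

$$e_\ell=\frac{\|\mathbf r^\ell\|_2^2-\|\mathbf w\|_2^2}{1-\delta}.$$

This sequence is nonincreasing. If $F^\ell=\emptyset$, then $\mathbf x$ competes in the least squares problem that defines $\mathbf x^\ell$, so $e_\ell\le0$.

Consider an iteration with $F^\ell\neq\emptyset$ and $\delta_{|T\cup T^\ell|}\le\delta$. Any $|T^\ell|+1$ columns are then independent, so we can define the scores

$$c_i=\frac{|\langle\mathbf A_i,\mathbf r^\ell\rangle|}{(1-\delta)\|\mathbf P^\perp_{T^\ell}\mathbf A_i\|_2}\quad(i\notin T^\ell),\qquad c_i=0\quad(i\in T^\ell).$$

One Gram–Schmidt step gives

$$\|\mathbf P^\perp_{T^\ell\cup\{i\}}\mathbf y\|_2^2=\|\mathbf r^\ell\|_2^2-(1-\delta)^2c_i^2.\tag{2.1}$$

Hence MOLS selects the $M$ largest scores, as noted in [2]. The RIP enters the main proof only through the next lemma. Its ingredients are standard: compare [5, 6, 9], and see [12] for (2.4).

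**Lemma 2.1** In the above setting, let $S\subseteq S^{\ell+1}$ satisfy $\delta_{|S|}\le\delta$. Then

$$e_\ell+\|\mathbf x_{F^\ell}\|_2^2\le2\sum_{i\in F^\ell}c_i|x_i|,\tag{2.2}$$

$$e_\ell-e_{\ell+1}\ge(1-\delta)^2\sum_{i\in S}c_i^2.\tag{2.3}$$

**Proof** We have $\mathbf w=\mathbf r^\ell-\mathbf A(\mathbf x-\mathbf x^\ell)$, and $\mathbf r^\ell$ is orthogonal to the columns in $T^\ell$. Thus

$$\|\mathbf r^\ell\|_2^2-\|\mathbf w\|_2^2+\|\mathbf A(\mathbf x-\mathbf x^\ell)\|_2^2=2\langle\mathbf r^\ell,\mathbf A\mathbf x_{F^\ell}\rangle.$$

Now (2.2) follows from $\|\mathbf A(\mathbf x-\mathbf x^\ell)\|_2^2\ge(1-\delta)\|\mathbf x_{F^\ell}\|_2^2$ and $|\langle\mathbf A_i,\mathbf r^\ell\rangle|\le(1-\delta)c_i$.

For $i\notin T^\ell$, let $\mathbf B$ be the Gram matrix of the columns in $T^\ell\cup\{i\}$. Its eigenvalues $b$ lie in $[1-\delta,1+\delta]$, so $b(2-b)\ge1-\delta^2$. Therefore $(1-\delta^2)\mathbf B^{-1}\preceq2\mathbf I-\mathbf B$. Since $B_{ii}=1$, the Schur complement formula gives

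$$\|\mathbf P^\perp_{T^\ell}\mathbf A_i\|_2^2=1/(\mathbf B^{-1})_{ii}\ge1-\delta^2.\tag{2.4}$$

Put $\mathbf z=\mathbf A_S^{\top}\mathbf r^\ell/(1+\delta)$. The optimality of $\mathbf x^{\ell+1}$, the RIP and (2.4) yield, in turn,

$$\|\mathbf r^{\ell+1}\|_2^2\le\|\mathbf r^\ell-\mathbf A_S\mathbf z\|_2^2\le\|\mathbf r^\ell\|_2^2-\frac{\|\mathbf A_S^\top\mathbf r^\ell\|_2^2}{1+\delta}\le\|\mathbf r^\ell\|_2^2-(1-\delta)^3\sum_{i\in S}c_i^2.$$

This is (2.3). □

### 2.2 Main Results

**Theorem 2.2** Apply MOLS to (1.1). Let $k\ge0$ and $\theta=\theta^k$, and put

$$N=\max\Big\{\theta,\Big\lceil\frac{6\theta}M\Big\rceil\Big\},\qquad s=Mk+\theta+\max\{6\theta,\,M(\theta-1)\}.\tag{2.5}$$

If $\delta_s\le0.1$, then

$$\|\mathbf r^{k+N}\|_2\le\|\mathbf w\|_2.\tag{2.6}$$

**Proof** See Section 3. □

The term $\theta$ in the definition of $N$ cannot be dropped, however small the isometry constant is.

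**Proposition 2.3** Let $k\ge0$, $\theta\ge1$, $2\le M\le K:=Mk+\theta$ and $0<\varepsilon<1$. There are a matrix $\mathbf A$ with unit columns, all of whose isometry constants are at most $\varepsilon$, and a $K$-sparse $\mathbf x$ with the following property. MOLS applied to $\mathbf y=\mathbf A\mathbf x$ has $\theta^k=\theta$, and $\mathbf r^{k+j}\ne\mathbf 0$ for all $0\le j<\theta$.

**Proof** See Appendix A. □

Together these results settle the assertion of [9].

**Corollary 2.4** For given $k$, $M$ and $\theta=\theta^k$, the implication (1.2) is valid if and only if $\lceil6\theta/M\rceil\ge\theta$. In that case, which includes every $M\le6$,

$$\delta_{Mk+7\theta}\le0.1\quad\Longrightarrow\quad\|\mathbf r^{k+\lceil6\theta/M\rceil}\|_2\le\|\mathbf w\|_2.\tag{2.7}$$

Here, as in [9], we take $|T|=K\ge M$.

**Proof** The condition is equivalent to $M(\theta-1)<6\theta$. When it holds, (2.5) gives $N=\lceil6\theta/M\rceil$ and $s=Mk+7\theta$, which proves (2.7). For $0\le\delta\le0.094$, the constants in (1.3) satisfy $0.22<\mu<0.292$, so $0.64<\alpha^2<0.999$ and $\xi_k>9$. Thus (2.7) implies (1.2).

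When the condition fails, Proposition 2.3 applies, because $M\le|T|\le Mk+\theta$. With $\varepsilon=0.094$ it contradicts (1.2). □

At $k=0$, the residual bound also controls the error in the signal.

**Theorem 2.5** Let $N=\max\{K,\lceil6K/M\rceil\}$ and $s=K+\max\{6K,M(K-1)\}$. If $\delta_s\le0.1$, then after $N$ iterations

$$\|\mathbf x^N-\mathbf x\|_2\le2.4\|\mathbf w\|_2,\qquad\|\hat{\mathbf x}-\mathbf x\|_2\le7.5\|\mathbf w\|_2.$$

For $M\le6$, this holds with $N=\lceil6K/M\rceil$ under $\delta_{7K}\le0.1$.

**Proof** See Appendix B. □

**Remark 2.6** (Comparison with [9]) For $k=0$ and $K=M=7$, Proposition 2.3 gives a noiseless problem that needs seven iterations, whereas (1.2) promises six. The argument of [9] breaks in passing from its (3.13) to its (3.17). That step takes the block $F^k_{L-1}$ to have $2^{L-1}M-1$ elements, but for $L=1$ the block is empty by definition. Where (1.2) is valid, Corollary 2.4 has a weaker hypothesis and a stronger conclusion.

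**Remark 2.7** (Comparison with [6–8]) The maximum in (2.5) has the same form as the iteration counts in these papers, with $6$ in place of $8$. The bounds on the isometry constant in [7, 8] are larger than $0.1$, so Theorem 2.2 does not contain those results. Xu [6] observed numerically that rapidly decaying signals can force gOMP to take $K$ iterations for every $M$. Proposition 2.3 exhibits this effect for MOLS.

**Remark 2.8** (Comparison with [5, 10, 11]) These proofs for OMP bound the $\ell_1$-norm of a set of missing coefficients by its $\ell_2$-norm. This gives a geometric decay estimate, which must then be applied on several scales. We keep the $\ell_1$-norm inside the potential, so no scales are needed. For one index per iteration, which is the setting of those papers, our argument reduces to the few lines of Remark 3.2.

## 3 Proof of Theorem 2.2

Let $q=\min\{M,6\}$. For $F\subseteq T$ and $e>0$, define

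$$\psi(F,e)=\frac{\|\mathbf x_F\|_1^2}{e+\|\mathbf x_F\|_2^2},\qquad\Phi(F,e)=6|F|-\big(5\psi(F,e)-3q\big)_+.\tag{3.1}$$

The idea is that correct selections lower $|F|$, while incorrect ones raise $\psi$, which cannot exceed $|F|$.

Two known ideas lie behind $\psi$. Tracking the reciprocal of the excess error against a fixed $\ell_1$-norm is the classical way to obtain convergence rates for greedy algorithms [13, 14]. The ratio $\|\cdot\|_1^2/\|\cdot\|_2^2$ is a familiar measure of effective sparsity [15]. We have not seen the potential (3.1) used before.

For $G\subseteq F$, we have

$$\|\mathbf x_F\|_1\le\sqrt{\psi(G,e)}\,\sqrt{e+\|\mathbf x_G\|_2^2}+\sqrt{|F\setminus G|}\,\|\mathbf x_{F\setminus G}\|_2.$$

The Cauchy–Schwarz inequality therefore gives

$$\psi(F,e)\le\psi(G,e)+|F\setminus G|.\tag{3.2}$$

It follows that $\Phi(F,e)\ge\Phi(G,e)+|F\setminus G|$. So deleting indices never increases $\Phi$, and taking $G=\emptyset$ shows that

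$$|F|\le\Phi(F,e)\le6|F|.\tag{3.3}$$

**Lemma 3.1** Let $c_1,\dots,c_n\ge0$, and let $S$ index the $q$ largest of these numbers. Suppose that $\emptyset\ne F\subseteq T$ and $e,e'>0$ satisfy

$$e+\|\mathbf x_F\|_2^2\le2\sum_{i\in F}c_i|x_i|,\qquad e-e'\ge\frac45\sum_{i\in S}c_i^2.\tag{3.4}$$

Then $\Phi(F\setminus S,e')\le\Phi(F,e)-q$.

**Proof** Put $G=F\setminus S$, $h=|F\cap S|$, $f=q-h$, $p=\psi(G,e)$ and $p'=\psi(G,e')$. By (3.2), $\psi(F,e)\le p+h$. It is therefore enough to show that

$$6h+(5p'-3q)_+\ge\max\{q,\ 5p+5h-2q\}.\tag{3.5}$$

*Case 1: $h\ge1$ and $p\le f/2$.* Then $f\le q\le6h$ and $5p+5h-2q\le3h+f/2\le6h$, so (3.5) holds.

*Case 2: $h=0$ or $p>f/2$.* Then $G\neq\emptyset$. Set

$$L=\|\mathbf x_G\|_1,\qquad\tau=\frac{e+\|\mathbf x_G\|_2^2}{2L}=\frac L{2p},\qquad t=\min_{i\in S}c_i,\qquad C=\sum_{i\in F\cap S}c_i^2.$$

We have $c_i\le t$ on $G$, and $2c_i|x_i|-x_i^2\le c_i^2$ on $F\cap S$. The first inequality in (3.4) thus gives $C\ge2L(\tau-t)$. We claim that

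$$\sum_{i\in S}c_i^2\ge C+ft^2\ge f\tau^2.\tag{3.6}$$

This is clear if $t\ge\tau$. If $t<\tau$, then $C>0$, so $h\ge1$ and hence $p>f/2$. This means that $L>f\tau$, and so $C\ge2f\tau(\tau-t)\ge f(\tau^2-t^2)$. The claim follows.

By (3.6) and the second inequality in (3.4),

$$\frac1p-\frac1{p'}=\frac{e-e'}{L^2}\ge\frac f{5p^2},\qquad\text{that is,}\qquad5p(p'-p)\ge fp'.$$

Since $p\le p'$ and $4p(p'-p)\le(p')^2$, we obtain

$$5p'\ge5p+f\qquad\text{and}\qquad5p'\ge4f.$$

By the first of these, the left side of (3.5) is at least $6h+5p+f-3q=5p+5h-2q$. It is also at least $q$. Indeed, if $h\ge1$ then $6h\ge q$, and if $h=0$ then $5p'-3q\ge4f-3q=q$. □

**Proof of Theorem 2.2** Take $\delta=0.1$ in Section 2.1, and suppose that (2.6) fails. Then $e_\ell>0$ and $F^\ell\ne\emptyset$ for all $k\le\ell\le k+N$. In particular, $\theta\ge1$ and $q\le s$. For $k\le\ell<k+N$,

$$|T\cup T^\ell|\le M(k+N-1)+\theta\le s.$$

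So Lemma 2.1 applies, with $S$ consisting of the $q$ indices of largest score in $S^{\ell+1}$. As $(1-\delta)^2>4/5$, it gives (3.4) for $(F,e,e')=(F^\ell,e_\ell,e_{\ell+1})$. Since $F^{\ell+1}\subseteq F^\ell\setminus S$, Lemma 3.1 yields

$$\Phi(F^{\ell+1},e_{\ell+1})\le\Phi(F^\ell\setminus S,e_{\ell+1})\le\Phi(F^\ell,e_\ell)-q.$$

Summing over $\ell$ and using (3.3), we reach the contradiction

$$1\le\Phi(F^{k+N},e_{k+N})\le6\theta-qN\le0.\qquad\square$$

**Remark 3.2** For $M=1$, Lemma 3.1 can be bypassed. Let $\delta<1$ and $N=\lceil4K/(1-\delta)\rceil$, and assume $\delta_{K+N}\le\delta$. Suppose that $e_N>0$. At an iteration $\ell<N$, put $t=\max_ic_i$, $L=\|\mathbf x_{F^\ell}\|_1$ and $E=e_\ell+\|\mathbf x_{F^\ell}\|_2^2$. By (2.1) and (2.2), $e_\ell-e_{\ell+1}=(1-\delta)t^2$ and $E\le2tL$. Hence

$$\psi(F^\ell,e_{\ell+1})-\psi(F^\ell,e_\ell)\ge\frac{(1-\delta)t^2L^2}{E^2}\ge\frac{1-\delta}4.$$

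By (3.2), the quantity $|F^\ell|-\psi(F^\ell,e_\ell)$, which lies in $(0,K]$, falls by at least $(1-\delta)/4$ in each of $N$ iterations. This is impossible, so OLS satisfies $\|\mathbf r^N\|_2\le\|\mathbf w\|_2$.

## 4 Conclusion

One potential shows that MOLS reaches the noise level within $\max\{\theta,\lceil6\theta/M\rceil\}$ further iterations when $\theta$ support indices are missing and the isometry constant of order (2.5) is at most $0.1$. This proves the theorem of Li and Zhang, with better constants, for exactly those parameters for which it is true. For the remaining parameters, the resulting count of $\theta$ iterations is best possible. We make no claim that the constants $6$ and $0.1$, or the order of the RIP, are optimal.

## Appendix A

**Proof of Proposition 2.3** Put $\eta=\varepsilon/M$. Take an orthonormal basis of $\mathbb R^{M(k+\theta)}$ consisting of vectors $\mathbf v_i$ $(1\le i\le Mk)$ and $\mathbf u_{j,l}$ $(1\le j\le\theta,\ 1\le l\le M)$. The columns of $\mathbf A$ are the $\mathbf v_i$ together with $\theta$ groups of $M$ vectors. Group $j$ consists of

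$$\mathbf a_{j,1}=\mathbf u_{j,1},\qquad\mathbf a_{j,l}=\eta\,\mathbf u_{j,1}+\sqrt{1-\eta^2}\,\mathbf u_{j,l}\quad(2\le l\le M).$$

All columns have unit norm. Each row of $\mathbf A^\top\mathbf A-\mathbf I$ has absolute sum at most $(M-1)\eta<\varepsilon$, so every isometry constant is at most $\varepsilon$. Define the $K$-sparse vector $\mathbf x$ by

$$\mathbf y=\mathbf A\mathbf x=\sum_{i=1}^{Mk}\mathbf v_i+\sum_{j=1}^\theta(\eta/2)^j\,\mathbf a_{j,1}.$$

Suppose that the selected set consists of some of the $\mathbf v_i$ and some complete groups. Every unselected column $\mathbf a$ is then orthogonal to all the selected ones, so MOLS ranks it by $|\langle\mathbf a,\mathbf y\rangle|$. This number is $1$ for $\mathbf v_i$, it is $(\eta/2)^j$ for $\mathbf a_{j,1}$, and it is $\eta(\eta/2)^j$ for the other members of group $j$.

Since $\eta(\eta/2)^j>(\eta/2)^{j+1}$, all of group $j$ outranks all later groups. Hence the first $k$ iterations select the $\mathbf v_i$, and iteration $k+j$ selects group $j$. Thus $\theta^k=\theta$, and

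$$\mathbf r^{k+j}=\sum_{i=j+1}^{\theta}(\eta/2)^i\,\mathbf u_{i,1}\ne\mathbf 0\qquad(0\le j<\theta).\qquad\square$$

The matrix above is square. To obtain a counterexample to (1.2) with $m\ll n$, form its block diagonal sum with any sufficiently wide matrix that has unit columns and $\delta_{Mk+7\theta}\le\varepsilon$. The added columns have score zero and do not affect these iterations.

## Appendix B

**Proof of Theorem 2.5** This is the usual passage from the residual to the signal, as in [7, 9, 11]. Since $\theta^0\le K$ and the residual norms are nonincreasing, Theorem 2.2 gives $\|\mathbf r^N\|_2\le\|\mathbf w\|_2$. So $\mathbf d=\mathbf x-\mathbf x^N$ satisfies $\|\mathbf A\mathbf d\|_2\le2\|\mathbf w\|_2$.

Because $M\le K$ and $s\ge7K$, the support of $\mathbf d$ has size at most $K+MN\le s+K\le3\lfloor s/2\rfloor$. Write $\mathbf d=\mathbf d_1+\mathbf d_2+\mathbf d_3$ with disjoint supports of size at most $\lfloor s/2\rfloor$. Any two pieces involve at most $s$ columns, so

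$$\big|\|\mathbf A\mathbf d\|_2^2-\|\mathbf d\|_2^2\big|\le\sum_{i,j}\big|\langle(\mathbf A^\top\mathbf A-\mathbf I)\mathbf d_i,\mathbf d_j\rangle\big|\le\delta_s\Big(\sum_i\|\mathbf d_i\|_2\Big)^2\le0.3\|\mathbf d\|_2^2.$$

Hence $\|\mathbf d\|_2\le2\|\mathbf w\|_2/\sqrt{0.7}\le2.4\|\mathbf w\|_2$.

Let $\mathbf z$ be the restriction of $\mathbf x^N$ to the $K$ positions used for the output. It is a best $K$-term approximation of $\mathbf x^N$, so $\|\mathbf z-\mathbf x\|_2\le2\|\mathbf d\|_2\le4.8\|\mathbf w\|_2$. By the RIP and the optimality of $\hat{\mathbf x}$,

$$\sqrt{0.9}\,\|\hat{\mathbf x}-\mathbf x\|_2\le\|\mathbf y-\mathbf A\hat{\mathbf x}\|_2+\|\mathbf w\|_2\le\|\mathbf y-\mathbf A\mathbf z\|_2+\|\mathbf w\|_2\le\big(4.8\sqrt{1.1}+2\big)\|\mathbf w\|_2.$$

This gives $\|\hat{\mathbf x}-\mathbf x\|_2\le7.5\|\mathbf w\|_2$. □
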